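# Parameter Counting Is Asymptotically Sharp for DBN's and DBM's of Every Balanced Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Belief Network (DBN) or Deep Boltzmann Machine (DBM) needs at least $2^n-1$ parameters to approximate all distributions on $\{0,1\}^n$. We show that $(1+o(1))2^n$ parameters suffice for every *balanced* shape. This means that there are at least two hidden layers, that none has fewer than $n$ units, and that the logarithm of the largest hidden width is of smaller order than the smallest hidden width. The depth and the order of the widths are otherwise arbitrary. For each constant width $w$ with $n\le w=o(2^{n/2})$, the minimal depth is therefore $(1+o(1))2^n/w^2$. We also show that the minimal number of hidden units, over all shapes, is $2\cdot 2^{n/2}+O(n)$. A test based on distributions with parity support shows that some restriction on the shape is necessary. The main theorem does not cover networks with a single hidden layer, or networks with both a hidden layer of width $O(n)$ and an exponentially wide one.

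## 1 Introduction

Montúfar [1] derived lower bounds on the size of universal approximators by counting parameters. He singled out three shapes with about $2^n$ parameters: one hidden layer of $2^n/n$ units, $2^n/n^2$ layers of width about $n$, and two layers of width $\sqrt{2^n}$. He asked whether such bounds can be achieved. He also exhibited a small network that has enough parameters and is not universal.

The published constructions treat particular shapes and miss the count by an unbounded factor. Narrow DBN's [2, 4, 5] and narrow DBM's [6] use at least of order $n2^n$ parameters. Restricted Boltzmann Machines (RBM's) use $O(2^n\log n)$, see [7]. The feedforward networks of [8] trade width against depth and have a minimal number of trainable parameters, but they contain many more fixed ones.

We ask the question for all shapes at once. Given a list of layer widths, does the number of parameters tell whether the network is universal? Theorem 4 says that it does for every balanced shape, up to a factor $1+o(1)$, for both DBN's and DBM's. Wide and narrow layers may alternate in any order. The closest analogue that we know concerns deterministic networks. Vershynin [10] showed, under conditions on the widths and the data, that they can memorize as many labels as they have connections, up to logarithmic factors.

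### 1.1 Deep Belief Networks and Deep Boltzmann Machines

A network of shape $(n_0,\dots,n_L)$ has $n_l$ binary units in layer $l$. Layer $0$ is visible, and $n_0=n$. The number of parameters is

$$P=\sum_{l=0}^{L-1}n_ln_{l+1}+\sum_{l=0}^{L}n_l .$$

*Block $l$* consists of the weights between layers $l+1$ and $l$ and the biases of layer $l$. It gives each unit $k$ of layer $l$ an *input* $u_k(h)$, which is an arbitrary affine function of the state $h$ of layer $l+1$. Put

$$K(h'\,|\,h)=\frac{\exp\big(\sum_k h'_ku_k(h)\big)}{N(h)},\qquad N(h)=\prod_k\big(1+e^{u_k(h)}\big).$$

A *directed* block contributes the factor $K(h'|h)$ to the joint distribution. An *undirected* block contributes only the numerator. The top layer contributes the exponential of its bias term, and the product of all factors is normalized.

In a DBM all blocks are undirected. In a DBN only the top block is undirected. An RBM is the case $L=1$. We also use networks with several undirected blocks above the directed ones.

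Let $\mathcal M_l$ be the closure of the set of distributions of layer $l$ in the network obtained by deleting the layers below $l$. The network is *universal* if $\mathcal M_0$ contains every distribution on $\{0,1\}^n$.

We identify integers with their strings of binary digits. We write $\operatorname{dist}$ for the Hamming distance and $e_i$ for the unit vectors. A unit in state $1$ is *active*. The parameter $M$ always tends to infinity while the network and the target distribution stay fixed.

### 1.2 Layers acting on mixtures

The *image* of a distribution $\rho$ on layer $l+1$ under a directed or an undirected block is, respectively,

$$T\rho=\sum_h\rho(h)K(\cdot\,|\,h)\qquad\text{or}\qquad T\rho=\frac{\sum_h\rho(h)N(h)K(\cdot\,|\,h)}{\sum_h\rho(h)N(h)} .$$

The map $T$ is continuous, so $T\mathcal M_{l+1}\subseteq\mathcal M_l$. The next lemma extends the neutralization argument of [6] from atoms to general mixture components.

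**Lemma 1.** (Mixture components can be treated separately) *Suppose that $T\rho_a\to\rho'_a$ for $a=1,\dots,r$ along one sequence of parameters of block $l$. Let $\alpha_a>0$ be mixture weights. Then $\sum_a\alpha_a\rho'_a\in\mathcal M_l$ in each of the following cases:*

1. *The block is directed and $\sum_a\alpha_a\rho_a\in\mathcal M_{l+1}$.*
2. *The block is undirected and all mixtures of the $\rho_a$ with positive weights lie in $\mathcal M_{l+1}$.*

*Proof.* In the first case $T$ is linear. In the second, give $\rho_a$ a weight proportional to $\alpha_a/\sum_h\rho_a(h)N(h)$. The image of this mixture is $\sum_a\alpha_aT\rho_a$. In both cases the claim follows because $\mathcal M_l$ is closed. □

We use two further observations throughout. First, an atom has the same image under both types of block. Second, consider a unit whose input is constant on the support of $\rho$, or tends to $-\infty$ there. Its factor in $N(h)$ is constant or tends to $1$. In the limit this unit is independent of the other units and does not affect their distribution.

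### 1.3 Idea for using each weight once

Regard a weight matrix as a table. If one unit is active on each side, exactly one entry is read, and that entry can determine the probability of one visible state. Two-level tables are a classical device in the synthesis of threshold circuits [9]. With two hidden layers the idea can be carried out directly.

**Proposition 2.** (Two hidden layers) *The DBN and the DBM with two hidden layers, each of width at least $2^{n/2}+2n+2$, are universal.*

*Proof.* Let $m=\lceil2^{n/2}\rceil$ and $s=\lceil n/2\rceil$. Layer 1 holds a string $z=(x,i,j)$ of $n+s+s$ bits and $m$ further units $g_0,\dots,g_{m-1}$. Layer 2 likewise holds $z'=(x',i',j')$ and $g'$. Any other units are disconnected. With $A(z)=x-mi-j$, define

$$H=\Lambda\operatorname{dist}(z,z')+A(z)A(z')+\sum_ag_a\big(2\operatorname{dist}(i',a)-1\big)+\sum_ag'_a\big(2\operatorname{dist}(j,a)-1\big).$$

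All interactions in $H$ join the two layers. For large $\Lambda$, every minimizer has $z=z'$. The minimum is then $-2$. It is attained exactly when $i,j<m$, $x=mi+j$, $g=e_i$ and $g'=e_j$. Since $m^2\ge2^n$, there is exactly one minimizer for each $x$.

For a strictly positive target $p$, take the distribution proportional to

$$\exp\Big(-MH+\sum_{ma+a'<2^n}g_ag'_{a'}\ln p(ma+a')\Big).$$

Its marginal on $x$ tends to $p$. In the DBN the visible layer $v$ copies $x$. In the DBM we add $\operatorname{dist}(v,x)$ to $H$. □

A general shape brings three difficulties. Each layer has to supply the columns of one table and the rows of the next. A directed block samples its units independently, so it cannot simply choose one of them. A narrow layer has no spare units for passing on a sample produced above it.

We deal with these by choosing in advance, at random, one small rectangle in one table. Only this rectangle is read. The same units can then play different roles in different outcomes.

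## 2 Lower bound on the number of parameters

The following is Lemma 1 of [1]. For DBN's it goes back to [5].

**Lemma 1 in [1].** *Every universal DBN or DBM has $P\ge2^n-1$.*

### 2.1 Consequences for layers and units

With $L$ hidden layers of width $w\ge n$ we have $P\le L(w^2+w)+n$. Universality therefore requires

$$L\ge\frac{2^n-n-1}{w^2+w}.\tag{1}$$

For an arbitrary shape, let $U$ and $U'$ be the numbers of units in the even and the odd layers. Then $P+1\le(U+1)(U'+1)$, so universality requires $U+U'\ge2\cdot2^{n/2}-2$. Together with Proposition 2, this shows that the value suggested by the count in [1] is achieved.

**Corollary 3.** (Minimal number of hidden units) *The least number of hidden units of a universal DBN lies between $2\cdot2^{n/2}-n-2$ and $2\cdot2^{n/2}+4n+6$. The same holds for DBM's.*

## 3 Constructions for balanced shapes

The published bounds for width $n$ exceed (1) by a factor of order $n$. For $n=2^{b-1}+b$, Theorem 3 of [5] gives a universal DBN with $2^n/(2(n-b))$ hidden layers. Theorem 1 of [6] gives a bound of the same order for DBM's, for special values of $n$. Our proof uses the following earlier result, for a small RBM at the top of the network.

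**Theorem 2 in [3].** (Distributions with small support) *A distribution on binary vectors whose support has $k$ elements can be approximated arbitrarily well by an RBM with $k+1$ hidden units.*

Our main result is the following.

**Theorem 4.** (Parameter counting is sharp for balanced shapes) *Let $0<\varepsilon\le1$, $Q=\lceil14/\varepsilon\rceil$ and $C=240Q^3$. Consider a shape with $n\ge C$, $L\ge2$ and*

$$P\ge(1+\varepsilon)2^n .$$

*Assume one of the following:*

*(a) $n_l\ge Cn$ for all $l\ge1$;*

*(b) $n\le n_l\le2^{n/C}$ for all $l\ge1$.*

*Then the DBN and the DBM of this shape are universal.*

One of (a) and (b) holds whenever every hidden width is at least $n$ and at least $C^2\log_2\max_ln_l$. Hence, along any sequence of balanced shapes, the networks are eventually universal if $\liminf P/2^n>1$. They are eventually not universal if $\limsup P/2^n<1$.

For large $n$, every constant width $w\ge n$ satisfies (a) or (b). Then $1+\lceil(1+\varepsilon)2^n/w^2\rceil$ hidden layers suffice. Comparing with (1) gives the following.

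**Corollary 5.** (Minimal depth at each width) *For $n\le w=o(2^{n/2})$, the minimal number of hidden layers of a universal DBN or DBM of width $w$ is $(1+o(1))2^n/w^2$.*

The rest of this section proves Theorem 4.

### 3.1 Rows, columns and faces

The first lemma selects a row with prescribed probabilities, using only fair bits. Its directed case combines inversion of a distribution function with an idea from the alias method [11].

**Lemma 6.** (Selecting a row) *Let $\pi$ be a strictly positive distribution on $\{0,\dots,m-1\}$, where $m=2^s$. Consider a block of either type from $2s$ units to $m$ units. There are affinely independent patterns $r_0,\dots,r_{m-1}\in\{0,1\}^m$, and parameters of size $O(M)$, such that the image of the uniform distribution tends to $\sum_i\pi_i\delta_{r_i}$. For an undirected block one can take $r_i=e_i$, and $s$ upper units suffice.*

*Proof.* In the undirected case, let $\xi$ consist of $s$ upper bits. Give unit $i$ the input

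$$M\big(1-2\operatorname{dist}(\xi,i)\big)+\ln\pi_i.\tag{2}$$

Then $K(\cdot|\xi)\to\delta_{e_\xi}$ and $N(\xi)=(1+o(1))e^M\pi_\xi$, which proves the claim.

In the directed case, read the upper state as an integer $\xi\in[0,m^2)$. Let $\tau=\xi+V$, with $V$ independent and uniform on $[0,1)$. Choose $i^*$ with $\pi_{i^*}\ge1/m$. Call an index $i\ne i^*$ *light* if $m^2\pi_i<1$, and *heavy* otherwise. Define a pattern as a function of $\tau$ as follows.

- Unit $i^*$ is inactive.
- A light unit $i$ is active when $\tau\in[i,i+m^2\pi_i)$.
- The heavy indices receive consecutive intervals of lengths $m^2\pi_i$, filling a final segment of $[0,m^2)$. A heavy unit $i$ is active when $\tau$ is at least the left endpoint $\tau_i$ of its interval.

The light intervals lie in $[0,m)$ and the heavy ones in $[m,m^2)$. On a light interval the pattern is $r_i=e_i$. On a heavy interval it is the sum $r_i$ of the unit vectors of that heavy index and the preceding ones. Elsewhere it is $r_{i^*}=0$. These patterns are affinely independent and have probabilities $\pi_i$.

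The endpoints $\tau_i$ are at least $1$ apart. Hence, given $\xi$, at most one unit is undetermined, and the units are conditionally independent. It remains to match their individual probabilities.

For a light unit use the input $\theta_i-M\operatorname{dist}(\xi,i)$. For a heavy unit use $\theta_i+M(\xi-\lfloor\tau_i\rfloor)$, or $M(\xi-\tau_i+\frac12)$ if $\tau_i$ is an integer. In each case $\theta_i$ is the log-odds required at the one undetermined value of $\xi$. Unit $i^*$ gets the input $-M$. □

The second lemma is a standard device; compare the probability sharing constructions in [2, 8].

**Lemma 7.** (Selecting and reading a column) *Let $\pi$ be a strictly positive distribution on $\{0,\dots,m-1\}$.*

1. *Let unit $0$ be active, and let the units $j\ge1$ be independent with inputs $\ln\big(\pi_j/(\pi_0+\dots+\pi_{j-1})\big)$. Then the index of the last active unit has distribution $\pi$.*
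2. *Let $\phi$ take values in $\{-1,1\}$. If $J$ is the last active index of a nonzero pattern $h$, then $\sum_j\phi(j)2^jh_j$ has the sign $\phi(J)$.*

*Proof.* Put $S_j=\pi_0+\dots+\pi_j$. The last active index is $j$ with probability $(\pi_j/S_j)\prod_{j'>j}(S_{j'-1}/S_{j'})=\pi_j$. The second claim follows from $2^J>\sum_{j<J}2^j$. □

An *initial $d$-face* is a subset of $\{0,1\}^n$ in which the first $d$ coordinates are free and the others are fixed.

**Lemma 8.** (Covering by faces) *Let $X$ be a nonempty union of initial $d$-faces. If $d_t\le d$ for all $t$ and $\sum_t2^{d_t}\ge|X|$, then there are initial $d_t$-faces $F_t\subseteq X$ that cover $X$.*

*Proof.* Place the faces in order of decreasing dimension. When $F_t$ is to be placed, the uncovered part of $X$ is a union of initial $d_t$-faces. Choose one of these if there is any, and otherwise choose any initial $d_t$-face in $X$. □

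### 3.2 Tiles and phases

This part of the construction is common to (a) and (b). Let $\lambda\ge1$ be an integer with all $n_l\le2^\lambda$, and put $c=40Q^2\lambda$.

Number the units of each hidden layer, and reserve the first $R$ positions. The number $R$ is the same in all layers and will satisfy $R\le n_l/Q$. The reserved positions include $c$ *control units* and an ordered list of *head units*. The positions after $R$ are *table units*.

Choose $s_l$ with $Q2^{s_l}\le n_l-R<2Q2^{s_l}$. Divide the table units of layer $l$ into $q_l$ consecutive *groups* of size $2^{s_l}$, leaving fewer than $2^{s_l}$ over. Then

$$Q\le q_l<2Q,\qquad q_l2^{s_l}\ge(1-1/Q)^2n_l .$$

We use the blocks $b$ in a range $b_0\le b\le b_1$, to be fixed later. A *tile* $t$ of block $b$ is a pair of a *row group* in layer $b+1$ and a *column group* in layer $b$ that have no position in common. A *cell* is a triple $(t,i,j)$ with $0\le i<2^{s_{b+1}}$ and $0\le j<2^{s_b}$.

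Groups are intervals of positions, so at most $q_b+q_{b+1}$ pairs overlap. This is a fraction at most $2/Q$ of all pairs. Hence

$$\#\{\text{cells}\}\ge(1-6/Q)\sum_{b=b_0}^{b_1}n_bn_{b+1}.\tag{3}$$

Give the tiles of each block distinct numbers from $1$ to $4Q^2$. We call this number the *lane* of the tile.

Let $\mu$ be a strictly positive distribution on the cells. We define the distribution $\nu_l^\mu$ that layer $l$ is meant to have. Draw a cell $(t,i,j)$ from $\mu$, let $b$ be its block, and put layer $l$ in the following state. Units that are not mentioned are inactive.

| Layer | Phase | Control units | Table units |
|---|---|---|---|
| $l\ge b+3$ | waiting | a flag for the lane, and a bit that is $1$ exactly if $l=b+3$ | |
| $l=b+2$ | seed | a flag for $t$, and $2s_{b+1}$ fair bits | |
| $l=b+1$ | row | a flag for $t$, and $s_b$ fair bits | $r_i$ on the row group |
| $l=b$ | column | a flag for $t$, and the digits of $i$ | a pattern with last active index $j$ on the column group |

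A flag is an active control unit. Each flag has its own control bits, shared with no other flag. Fair bits are independent of one another and of $(i,j)$.

The patterns $r_i$ are those of Lemma 6 for $\pi_i=\mu(i|t)$ and for the type of block $b+1$. The column pattern is $e_j$ if block $b$ is undirected. Otherwise it is the random pattern of Lemma 7 for $\pi=\mu(\cdot|t,i)$, conditioned on having last active index $j$.

In the layers $l<b$ we call the cell *delivered*. The state is then a fixed vector $D_l(t,i,j)$, independent of $\mu$, which is specified in Sections 3.3 and 3.4. It will have the following property.

**(D)** The state $D_{b-1}(t,i,j)$ shows the digits of $j$, followed by those of $i$, on the first head units. Digits that do not fit are dropped. On all other units it depends only on $t$.

Allowing one further flag per tile, a layer needs at most $4Q^2(6+4\lambda)\le c$ control units.

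In each layer we divide the cells into *classes*. Waiting cells are classified by lane and bit, seed cells by $t$, and row cells by $(t,i)$. Every other cell forms a class by itself.

The *component* of a class of layer $l+1$ is the distribution of the state of that layer, given that the cell lies in the class. Its *required image* is the distribution of the state of layer $l$ under the same condition. Thus $\nu_{l+1}^\mu$ is a mixture of the components, and $\nu_l^\mu$ is the same mixture of the required images.

**Lemma 9.** (One block serves all phases) *Let $l\le b_1+2$. For either type of block $l$, there are parameters of size $O(M^2)$ under which the image of every waiting, seed, row and column component tends to its required image. The biases are zero. Nonzero weights leave only table units and the control units of these four phases.*

*Proof.* Call the weights leaving table units *shared* and those leaving control units *private*. In each of the four phases exactly one flag is active, and the bits of all other flags are inactive. The private weights therefore add to each input an affine function of the control bits. This function can be chosen separately for each flag.

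The shared weights will be $O(M)$. To *set* a unit means to give it the private input $\pm M^2$, which fixes its value in the limit. In the last three phases below, every unit that is not mentioned has a required value determined by the flag, and is set to that value.

*Waiting.* No table unit is active. An affine function of one bit can take any two values, so the two states of a lane can be given unrelated inputs. The required image of each is a product distribution, possibly with deterministic factors. It is therefore attained in the limit.

*Seed.* No table unit is active. Apply Lemma 6 to the seed bits and the row group, using private weights. Give the new fair bits the input $0$.

*Row.* The patterns $r_i$ are affinely independent. Hence every function of $i$ is an affine function of the state of the row group. We realize its linear part by shared weights and its constant by the weight of the flag. In this way we give the control bits that must show the digits of $i$ the inputs $\pm M$.

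If the block is directed, we give the column group the inputs of Lemma 7 for $\pi=\mu(\cdot|t,i)$ in the same way, and set its unit $0$ to $1$.

If the block is undirected, we give the column group the inputs (2) for this $\pi$. The terms $\ln\mu(j|t,i)$ come from the row group. The terms containing $M$ are private functions of the $s_b$ fair bits. All other inputs are constant on the component, since $i$ is fixed there.

*Column.* Give each head unit that must show a digit of $j$ the input $M\sum_{j'}\phi(j')2^{j'}h_{j'}$. Here $h$ is the state of the column group, and $\phi(j')=\pm1$ according to that digit of $j'$. By Lemma 7 this produces the correct digit. Copy the digits of $i$ by private weights.

Finally we check that these choices are compatible. The shared weights introduced for the row phase of $t$ join its row group to its column group and to its own control bits. Those introduced for the column phase join a group to head units, and are the same for all tiles with that column group. So no weight is given two values. Also, a unit that is not set receives only the inputs listed for it. □

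**Lemma 10.** (Induction through the layers) *Suppose that layer $b_1+4$ is the top layer, that it has at least $c$ units, and that block $b_1+3$ is undirected. Let $l_0\le b_1+2$. For each block $l$ with $l_0\le l\le b_1+2$, suppose that the parameters of Lemma 9 can be modified so that its conclusion about the images remains true and, in the limit, $D_{l+1}$ is sent to $D_l$ for every delivered cell. Then $\nu_{l_0}^\mu\in\mathcal M_{l_0}$ for every strictly positive $\mu$.*

*Proof.* In layer $b_1+3$ all cells are waiting, so the support of $\nu^\mu_{b_1+3}$ has at most $8Q^2$ elements. Theorem 2 in [3] gives $\nu^\mu_{b_1+3}\in\mathcal M_{b_1+3}$.

Assume that $\nu_{l+1}^\mu\in\mathcal M_{l+1}$ for all $\mu$. If block $l$ is directed, the first case of Lemma 1 gives $\nu_l^\mu\in\mathcal M_l$.

If block $l$ is undirected, so are all blocks above it. The row and column patterns of layer $l+1$ are then unit vectors, and its components do not depend on $\mu$. As $\mu$ varies, $\nu_{l+1}^\mu$ runs through all mixtures of these components with positive weights. The second case of Lemma 1 applies. □

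In both cases of Theorem 4 we will show that $\sum_{b=b_0}^{b_1}n_bn_{b+1}\ge(1-1/Q)P$. By (3) this gives

$$\#\{\text{cells}\}\ge(1-7/Q)(1+\varepsilon)2^n\ge2^n.\tag{4}$$

Since all widths are at least $n$, the number of biases is at most $2P/n$.

### 3.3 Wide layers

In case (a) there is room to pass on a sample. However, a single block may hold almost all the parameters, so every block between hidden layers has to be used.

*Proof of Theorem 4 in case (a).* If a layer has more than $2^n$ units, disconnect the excess. Since $n\ge C$, the hypotheses remain true. Take $\lambda=n$ and $R=4c$, so that $R\le n_l/Q$.

We first add three layers $L+1$, $L+2$, $L+3$ of $c$ units each, joined by undirected blocks. The first two consist of control units. This longer network is contained in the given one. Indeed, place layers $L+1$ and $L+3$ among the reserved units of layer $L-1$, and layer $L+2$ among those of layer $L$. All new connections then belong to the undirected top block. The units used in this way get no other connections.

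Each original hidden layer still has room for $c$ control units, $n$ head units and one *delivery flag*. The visible layer consists of $n$ head units.

Take $b_0=1$ and $b_1=L-1$. The parameters not used are the biases and the $nn_1\le n_1n_2/C$ weights of block $0$. Their number is at most $3P/C\le P/Q$, so (4) holds.

For a tile $t$ of block $b$, let $d_t=\min\{n,s_b+s_{b+1}\}$. By (4) and Lemma 8, there are initial $d_t$-faces $F_t$ covering $\{0,1\}^n$. Let $x(t,i,j)$ be the point of $F_t$ whose free coordinates are the first $d_t$ digits of the string $(j,i)$.

Let $D_l(t,i,j)$ show this point on the head units, with the delivery flag active if $l\ge1$, and all other units inactive. Property (D) holds.

The head units and the delivery flag are inactive in the other four phases. We can therefore choose their outgoing weights freely. We choose them to copy the head units and set all other units, which sends $D_{l+1}$ to $D_l$.

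By Lemma 10, $\mathcal M_0$ contains the distribution of $x(t,i,j)$ under every strictly positive $\mu$. The map from cells to $\{0,1\}^n$ is onto, so every strictly positive visible distribution occurs. Since $\mathcal M_0$ is closed, the network is universal. □

### 3.4 Layers down to width $n$

In case (b) a finished sample may occupy a whole layer, including its control units and table units. We superimpose the weights that pass on samples and the weights of Lemma 9. A few coordinates decide which of the two acts. They play the role of the flag unit of Sutskever and Hinton [2], but they require no additional width.

*Proof of Theorem 4 in case (b).* Let $\lambda=\lceil\log_2\max_ln_l\rceil$, so that $\log_2n\le\lambda\le2n/C$.

*Layout.* The first $2\lambda$ positions are the head units. The next $3\lambda$ are *guard units*. Then come two zones of $c$ positions each. Even layers have their control units in the first zone, and odd layers in the second. Thus $R=5\lambda+2c\le3c\le n/Q$.

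Let $\gamma(h)$ be the number of active guard units of $h$. Put

$$X=\{x\in\{0,1\}^n:\gamma(x)\ge1\}.$$

The complement of $X$ is a face with $f=2^{n-3\lambda}$ points.

Take $b_0=f+3$ and $b_1=L-4$. At most $f+6$ blocks lie outside this range. Since $3\lambda\le n$, the number of their weights is at most

$$(f+6)4^\lambda\le7\cdot2^{n-\lambda}\le7P/n .$$

Together with the biases, at most $9P/n\le P/Q$ parameters are not used. In particular the range is nonempty, and (4) holds. By Lemma 8 we can cover $X$ by initial $d_t$-faces $F_t\subseteq X$, where $d_t=s_b+s_{b+1}\le2\lambda$.

*Delivered states.* For a tile $t$ of block $b$, let $D_{b-1}(t,i,j)$ show the digits of $j$ and $i$ on the first $d_t$ head units. Its only other active unit is an *exit flag* for $t$ among the control units. Property (D) holds.

Choose masks $y_l\in\{0,1\}^n$, for $f+1\le l\le L-1$, with the following properties.

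1. Each $y_l$ vanishes on the guard positions.
2. The masks $y_l$ and $y_{l+1}$ differ at every head, table and control position $k\le n$ of layer $l+1$.
3. If $k$ is the position of the exit flag of $t$ in layer $l+1$, then $y_l(k)$ equals the value of coordinate $k$ on $F_t$.

Such masks exist. On head and table positions they alternate. A control position of layer $l+1$ is not a control position of layer $l$ or $l+2$. So at such a position, conditions 2 and 3 concern disjoint pairs of masks.

Let $x=x(t,i,j)$ be the point of $F_t$ for which $x\oplus y_{b-2}$ begins with the complemented digits of $j$ and $i$. The cells of $t$ correspond bijectively to the points of $F_t$. For $f+1\le l\le b-2$, let $D_l(t,i,j)$ be $x\oplus y_l$ on the first $n$ positions and zero elsewhere. We call these states *stored*. Stored states have $\gamma\ge1$. All other states in use have $\gamma=0$.

*Weights.* Let $f+1\le l\le L-2$, and start from the parameters of Lemma 9 for block $l$. The exit flag of a tile $t$ gives the input $+M^2$ to the first $d_t$ head units. It sets every other unit to its value in $D_l(t,i,j)$, which depends only on $t$.

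Now add the following term to the input of unit $k$:

$$\begin{cases}
+M^3\big(2nh_k-\gamma(h)\big)&\text{if }k\le n\text{ and }y_l(k)=y_{l+1}(k),\\
-M^3\big(2nh_k-\gamma(h)\big)&\text{if }k\le n\text{ and }y_l(k)\ne y_{l+1}(k),\\
-M^3\gamma(h)&\text{if }k>n .
\end{cases}\tag{5}$$

Suppose first that $h$ is stored. Then $2nh_k-\gamma(h)$ is at least $1$ if $h_k=1$, and at most $-1$ if $h_k=0$. The terms (5) dominate all others. They send $x\oplus y_{l+1}$ to $x\oplus y_l$ and make the remaining units inactive.

Suppose next that $h$ is any other state in use, so that $\gamma(h)=0$. By condition 2, the only effect of (5) is to subtract $2nM^3$ from the input at each position $k\le n$ that is active in $h$. We check that this has the required result.

- In the four phases of Lemma 9, each such position is already required to be inactive in the next layer, throughout the component. For control units this holds because the zones alternate. For a row group it holds because the column group of the tile is disjoint from it. For a column group it holds because $D_{b-1}$ has no active table unit. Thus (5) only lowers inputs that already tend to $-\infty$, and the limits in Lemma 9 are unchanged.
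- In a state $D_{b-1}$, the first $d_t$ head units receive the complemented digits. The position of the exit flag receives $0$, which is its required value by condition 3. All other units are set by the flag. The result is $D_{b-2}$.

Lemma 10 now applies with $l_0=f+1$. In this layer all cells are stored. Hence $\mathcal M_{f+1}$ contains every distribution on the states $x\oplus y_{f+1}$ with $x\in X$.

Block $f$ removes the mask by copying or negating each coordinate. By Lemma 1, applied to atoms, $\mathcal M_f$ contains every distribution on $X$. Here and below, positions after $n$ are kept inactive.

*The remaining face.* We finish by sharing probability along a Gray code, as in [4]. List the complement of $X$ as a path $x^1,\dots,x^f$ in the cube, and choose a neighbor $x^0\in X$ of $x^1$.

For $a=1,\dots,f$, let $k$ be the coordinate in which $x^{a-1}$ and $x^a$ differ. Block $f-a$ copies all other coordinates. If $x^{a-1}_k=0$, it gives unit $k$ the input

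$$\theta+M\Big(nh_k-\sum_{k'\le n,\ k'\ne k}\big|h_{k'}-x^{a-1}_{k'}\big|\Big).$$

If $x^{a-1}_k=1$, replace $h_k$ by $1-h_k$ and negate the input.

In the limit this block moves a fraction of the mass of $x^{a-1}$ to $x^a$ and fixes every other state. The fraction can be chosen freely in $(0,1)$ through $\theta$. By Lemma 1 and induction, $\mathcal M_{f-a}$ contains every distribution on $X\cup\{x^1,\dots,x^a\}$. For $a=f$ this is universality. □

## 4 Test of universal approximating properties

Theorem 4 needs some hypothesis on the shape. The lower limit $n$ in (b) cannot be reduced to $n-1$. In both a DBN and a DBM, the visible distribution is determined by the distribution of layer 1 and the parameters of block $0$. If $n_1\le n-1$, the model thus has dimension at most $2^{n-1}-1+n^2$. This is less than $2^n-1$ for $n\ge7$, whatever the depth.

A second obstruction comes from the test distributions of [1]. Let $Z$ be the set of vectors in $\{0,1\}^n$ with an even number of ones. As observed there, a product distribution supported in $Z$ is an atom, because $Z$ contains no edge of the cube. In a DBN this removes a whole block from the count.

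**Proposition 11.** (Parity test for DBN's) *If a DBN with $L\ge2$ approximates every distribution supported in $Z$, then*

$$P-n(n_1+1)\ge2^{n-1}-1 .$$

*Proof.* Let $p$ be supported in $Z$, and take a sequence of parameters whose visible distributions tend to $p$. Pass to a subsequence along which the distribution of layer 1 tends to some $\nu\in\mathcal M_1$, and each conditional $K(\cdot|h)$ of block $0$ tends to a product distribution $p_h$.

Then $p=\sum_h\nu(h)p_h$, so $p_h$ is an atom in $Z$ whenever $\nu(h)>0$. Hence $p$ is the push-forward of $\nu$ under one of the finitely many maps $\{0,1\}^{n_1}\to Z$.

The set $\mathcal M_1$ is the closure of the image of a rational map in the exponentials of $P-n(n_1+1)$ parameters. It is semialgebraic of at most that dimension. Finitely many linear images of it cover a simplex of dimension $2^{n-1}-1$, which proves the inequality. □

For a universal DBN with two hidden layers, the proposition gives $(n_1+1)(n_2+1)\ge2^{n-1}$. Therefore

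$$P+1=(n_1+1)(n+n_2+1)\ge2^{n-1}\Big(1+\frac{n}{n_2+1}\Big).$$

If $n_2+1\le(1-\eta)n$ with $\eta>0$, this is at least $(1+\eta/2)2^n$. If $n_2=o(n)$, the parameter count is off by an unbounded factor.

## 5 Conclusion

For balanced shapes, the number of parameters decides whether a DBN or a DBM is universal, outside a window of relative size $o(1)$ around $2^n$. To first order, this threshold does not depend on the depth, on the arrangement of the widths, or on whether the lower connections are directed. The number of units does depend on the shape. Its minimum is $2\cdot2^{n/2}+O(n)$, and two hidden layers achieve it up to the $O(n)$ term.

Among shapes with at least two hidden layers and all widths at least $n$, Theorem 4 leaves out those with both a hidden layer narrower than $Cn$ and one wider than $2^{n/C}$. There the index of a unit in the wide layer takes up too much of the narrow layer for our construction. We do not know whether the parameter count is sharp for all of these shapes.
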